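\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\newcommand{\sect}[1]{\bigskip\bigskip\noindent\textbf{#1}\par\nobreak\bigskip}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent $(#1)$}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\noindent{\Large\textbf{Rough sets and many-valued connectives:\\ the limits of Monteiro's formula}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Monteiro's formula computes from two sets a third one whose lower and upper approximations are the intersections of theirs. We ask how far it extends to many-valued sets, on any approximation space with two distinct indiscernible objects. In $(n+1)$-valued {\L}ukasiewicz logic there is such a formula with $2n+1$ occurrences of each variable, and every such formula has at least $2n$ occurrences of some variable. For fuzzy sets, no continuous operation invariant under permutations of indiscernible objects has a smaller worst-case error than the constant $1/2$. More generally, for every continuous connective of intervals which sends points to points, we find the exact trade-off between the error and the discontinuity of invariant operations. If idempotence is required instead of invariance, a continuous rough intersection exists precisely when each class is a singleton or infinite.

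\medskip

\noindent\textbf{Key Words:}

\noindent{\small Rough sets, rough fuzzy sets, {\L}ukasiewicz logic, length of terms, Borsuk--Ulam theorem}

\sect{\S1. Introduction}

Pawlak [17] describes a set $A$ by its lower and upper approximations $LA$ and $MA$, or equivalently by a membership function with values $0$, $1/2$, $1$. The membership function of $A\cap B$ is not determined by those of $A$ and $B$. Iturrioz [12] removed this difficulty by using Monteiro's operation [14], [15]
\[
A\sqcap B=MA\cap B\cap(A\cup M\neg B),\tag{$*$}
\]
which satisfies $L(A\sqcap B)=LA\cap LB$ and $M(A\sqcap B)=MA\cap MB$. This formula and its dual explain why rough sets are closed under the lattice operations [12, Theorem 3.1], and they make membership truth-functional [12, Proposition 4.1].

Other three-valued connectives have since been translated into operations on rough sets by Ciucci and Dubois [3]. Approximations of fuzzy sets go back to Dubois and Prade [7]. Conditions under which fuzzy rough sets form a lattice are given in [9] and [10], and [10] constructs a fuzzy set representing a meet. To our knowledge, no lower bounds have been given for the discontinuity of such a construction or for the length of a formula expressing it. We prove such bounds here. They show that $(*)$ has an analogue in every finite-valued {\L}ukasiewicz logic, that its length must grow linearly with the number of values, and that not even a nontrivial approximation survives in the limit.

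Definitions and tools are gathered in \S2. In \S3 we attach a number $w(F)$ to each connective $F$, and prove that on every nontrivial approximation space the invariant operations obey the sharp inequality
\[
2\cdot\text{error}+\text{jump}\ \geq\ w(F).
\]
For intersection $w(F)=1$, the largest possible value. In \S4 we obtain the bounds $2n$ and $2n+1$, and show that the shortest terms for a definable connective have bounded length if $w(F)=0$ and length of order $n$ otherwise. We also show that, among the logics of continuous t-norms, only G\"odel logic has an analogue of $(*)$. In \S5 we drop invariance. The obstruction persists for idempotent operations on finite classes, and an explicit example shows that it disappears on infinite ones. The statements about intersection have evident duals for union.

\sect{\S2. Preliminaries}

An \textbf{approximation space} $(Ob,R)$ consists of a nonempty set and an equivalence relation on it. We call it \textbf{nontrivial} if some class has at least two elements. Let $\mathcal F=[0,1]^{Ob}$ be the set of fuzzy sets, with the uniform distance. Finite products always carry the maximum distance. As in [7], put
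\[
LA(x)=\inf_{yRx}A(y),\qquad MA(x)=\sup_{yRx}A(y).
\]

Let $\I$ be the set of intervals $X=[X^-,X^+]\subseteq[0,1]$. We identify it with a triangle in $[0,1]^2$, from which it inherits its distance and its componentwise order. The length of $X$ is $\ell(X)=X^+-X^-$, and $X$ is \textbf{degenerate} if $\ell(X)=0$. The \textbf{membership function} of $A\in\mathcal F$ is
\[
\mu_A(x)=[LA(x),MA(x)].
\]
For an ordinary set its values are $[0,0]$, $[0,1]$, $[1,1]$, which are the values $0$, $1/2$, $1$ of [12]. For a tuple $\bA\in\mathcal F^k$ we define $\mu_{\bA}(x)\in\I^k$ coordinatewise.

A \textbf{connective} is a continuous map $F=[F^-,F^+]:\I^k\to\I$, $k\geq1$, whose value is degenerate whenever all its arguments are. The main example is the \textbf{meet}
\[
X\wedge Y=[\min(X^-,Y^-),\ \min(X^+,Y^+)].
\]

An \textbf{operation} is any map $T:\mathcal F^k\to\mathcal F$. Its \textbf{error} with respect to $F$ is
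\[
e(T)=\sup_{\bA,\,x}\ \operatorname{dist}\bigl(\mu_{T(\bA)}(x),\,F(\mu_{\bA}(x))\bigr).
\]
If $e(T)=0$ we say that $T$ \textbf{realizes} $F$. A \textbf{rough intersection} is an operation realizing the meet. We call $T$ \textbf{invariant} if
\[
T(A_1\circ\pi,\ldots,A_k\circ\pi)=T(A_1,\ldots,A_k)\circ\pi
\]
for every permutation $\pi$ of $Ob$ which maps each class onto itself. This says that $T$ makes no use of the names of indiscernible objects.

The \textbf{jump} of a map $\tau$ between metric spaces is
\[
j(\tau)=\sup_z\ \inf\{\operatorname{diam}\tau(V): V\text{ is a neighbourhood of }z\}.
\]
It is zero exactly when $\tau$ is continuous, and it is at most $1$ for every operation. Dubins and Schwarz [6] used this quantity to extend the Borsuk--Ulam theorem to discontinuous maps.

\medskip

\textbf{Terms} are built from variables and the constants $0,1$ by means of $L$, $M$ and the pointwise operations $\wedge=\min$, $\vee=\max$,
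\[
\neg a=1-a,\qquad a\oplus b=\min(1,a+b),\qquad a\odot b=\max(0,a+b-1).
\]
We abbreviate $a\odot\neg b$ by $a\ominus b$. For a term $t$, we write $nt$ for $t\oplus\cdots\oplus t$ with $n$ summands, and $0t=0$. Every term defines an invariant operation. An occurrence of a variable is \textbf{positive} or \textbf{negative} according as it lies under an even or an odd number of negations.

We use two known results.

\smallskip
\noindent(D) \textit{If a cyclic group of prime order acts linearly on a nonzero finite-dimensional normed space, preserving its unit sphere and acting freely on it, then no continuous equivariant self-map of that sphere is null-homotopic} (see [5]).

\smallskip
\noindent(Mc) \textit{A function $[0,1]^m\to[0,1]$ is given by a term without $L$ and $M$ if and only if it is continuous and there are finitely many affine functions with integer coefficients such that it agrees at each point with one of them} [13].

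\smallskip

The next three lemmas adapt familiar arguments. The first bounds slopes by numbers of occurrences, as in [16]. The second is the degree computation behind the impossibility theorems of Eckmann [8] and Chichilnisky [2]. The third is the usual approximation by Lipschitz envelopes.

\head{Lemma 2.1.} A term with $N$ occurrences of variables defines an $N$-Lipschitz operation. If the variable $B$ has $p$ positive and $q$ negative occurrences in $t$, and $B\leq B'\leq B+\delta$, then, the other arguments being fixed,
\[
-q\delta\ \leq\ t(B')-t(B)\ \leq\ p\delta .
\]

\head{Proof.} Both claims follow by induction on the term. The four binary operations are nondecreasing and $1$-Lipschitz in each argument. The operators $L$ and $M$ are nondecreasing and commute with the addition of constants. Negation is an isometry and exchanges $p$ with $q$. \eop

\head{Lemma 2.2.} Let $S$ be a sphere of dimension $d\geq0$ and let $\psi:S^k\to S$ be continuous. Suppose that, for each $i$, $\psi$ is homotopic to a map which does not depend on its $i$-th argument. Then $u\mapsto\psi(u,\ldots,u)$ is null-homotopic.

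\head{Proof.} If $d=0$, homotopic maps are equal, so $\psi$ is constant. Let $d\geq1$, fix a base point, and let $\iota_i:S\to S^k$ be the inclusion of the $i$-th factor. Each $\psi\iota_i$ is null-homotopic. In $\pi_d(S^k)=\pi_d(S)^k$ the class of the diagonal is the sum of the classes of the $\iota_i$. Hence our map has degree $\sum_i\deg(\psi\iota_i)=0$, and so is null-homotopic. \eop

\head{Lemma 2.3.} Let $Z$ be a compact metric space and $\tau:Z\to[0,1]^m$ a map with $j(\tau)<\eta$. There is a continuous $\tau':Z\to[0,1]^m$ at uniform distance at most $\eta/2$ from $\tau$. If $\tau$ is equivariant for a group acting isometrically on $Z$ and permuting the $m$ coordinates, then $\tau'$ can be taken equivariant.

\head{Proof.} Every point has an open neighbourhood whose image has diameter less than $\eta$. By compactness there is an $N$ such that the same holds for every closed ball of radius $1/N$. Define, in each coordinate,
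\[
\tau^+(z)=\sup_y\,\bigl(\tau(y)-N\operatorname{dist}(y,z)\bigr),\quad
\tau^-(z)=\inf_y\,\bigl(\tau(y)+N\operatorname{dist}(y,z)\bigr).
\]
These maps are $N$-Lipschitz, they are equivariant if $\tau$ is, and $0\leq\tau^-\leq\tau\leq\tau^+\leq1$. Only the points $y$ within $1/N$ of $z$ affect the supremum and the infimum, so $\tau^+-\tau^-\leq\eta$. Take $\tau'=(\tau^++\tau^-)/2$. \eop

\sect{\S3. Rough sets and continuous operations}

Let $F$ be a $k$-ary connective. For $r\geq0$ and $1\leq i\leq k$ put
\[
U_r=\{\bX\in\I^k:\ell(F(\bX))>r\},\qquad
\Delta_i=\{\bX\in\I^k:\ell(X_i)=0\}.
\]
We call the sets $\Delta_i$ the \textbf{faces}. The number $r$ is \textbf{obstructed} if some connected component of $U_r$ meets all $k$ faces. The \textbf{critical width} $w(F)$ is the supremum of the obstructed numbers, or $0$ if there are none.

Since $U_r$ is open in the convex set $\I^k$, its components are open and path connected.

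\head{Lemma 3.1.} A number $r\geq0$ is obstructed if and only if $r<w(F)$.

\head{Proof.} The sets $U_r$ decrease with $r$, so every $r<w(F)$ is obstructed. If $r$ is obstructed, join a point of $U_r$ to the $k$ faces by paths in $U_r$. Their union is compact and connected, and therefore lies in one component of $U_{r'}$ for some $r'>r$. Thus $r<r'\leq w(F)$. \eop

\head{Example 3.1.} Let $F$ be a nondecreasing binary connective which agrees with the minimum on the three values $[0,0]<[0,1]<[1,1]$. The meet is one such connective. The path
\[
\Gamma=\{([0,1],[s,1]):0\leq s\leq1\}\ \cup\ \{([s,1],[0,1]):0\leq s\leq1\}
\]
meets both faces, and monotonicity gives $F=[0,1]$ on $\Gamma$. Hence $w(F)=1$.

\head{Example 3.2.} For a continuous t-norm $*$, consider the pseudo-t-representable conjunction [4]
\[
F([a,b],[c,d])=[a*c,\ \max(a*d,\,b*c)].
\]
Its critical width is $\theta=\max_s(s-s*s)$. This equals $0$, $1/4$ and $1/2$ for the minimum, the product and $\odot$ respectively.

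Indeed, if $a=c$ or $a=b\leq c$, the value of $F$ is contained in $[a*a,a]$. By symmetry, each component of $U_\theta$ either lies in $\{a<c\}$ and misses $\Delta_1$, or lies in $\{c<a\}$ and misses $\Delta_2$. So $w(F)\leq\theta$. Conversely, for fixed $s$, the pairs $([s,b],[s,1])$ and $([s,1],[s,b])$ with $s\leq b\leq1$ form a path which meets both faces and on which $F=[s*s,s]$.

\medskip

The critical width measures exactly how well a connective can be carried over from membership functions to fuzzy sets.

\head{Theorem 3.1. Trade-off Theorem.} Let $(Ob,R)$ be a nontrivial approximation space, $F$ a connective and $w=w(F)$.

(i) Every invariant operation $T$ satisfies $2e(T)+j(T)\geq w$.

(ii) For each $s\in[0,w]$ there is an invariant operation $T_s$ with $e(T_s)=s/2$ and $j(T_s)=w-s$.

\head{Proof.} (i) Suppose not, and choose $\eta>j(T)$ with $r=2e(T)+\eta<w$. By Lemma 3.1 there is a path connected set $K\subseteq U_r$ meeting all the faces.

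\step{1} \textit{Reduction to finitely many coordinates.} Take a class $C$ with at least two elements. Divide it into blocks $C_1,\ldots,C_p$ of equal cardinality, where $p$ is a prime divisor of the size of $C$ if $C$ is finite, and $p=2$ otherwise. For $v\in[0,1]^p$ let $\hat v$ be the fuzzy set equal to the $h$-th coordinate of $v$ on $C_h$, and to $1$ outside $C$.

A transposition inside a block fixes every $\hat v$. So $T(\hat v_1,\ldots,\hat v_k)$ is constant on each block. Let $\tau(v_1,\ldots,v_k)\in[0,1]^p$ list its values on the blocks. As $v\mapsto\hat v$ preserves distances, $j(\tau)\leq j(T)<\eta$. Some permutation of $C$ permutes the blocks cyclically, so $\tau$ commutes with the cyclic shift of the $p$ coordinates. Let $\tau'$ be the continuous equivariant map given by Lemma 2.3.

\step{2} \textit{Passage to spheres.} The set
\[
S=\{u\in[0,1]^p:\min u=0,\ \max u=1\}
\]
is a copy of the unit sphere of $\mathbb R^p$ modulo constants, for the norm $\max u-\min u$. It has dimension $p-2$, and the cyclic group acts freely on it because $p$ is prime. The map
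\[
\nu(v)=\frac{v-\min v}{\max v-\min v}
\]
is an equivariant retraction of the nonconstant vectors onto $S$.

For $\bX\in K$ and $u_1,\ldots,u_k\in S$ put $v_i=X_i^-+\ell(X_i)u_i$ and $\mathbf v=(v_1,\ldots,v_k)$. The membership function of $\hat v_i$ equals $X_i$ on $C$. Therefore
\[
\max\tau(\mathbf v)-\min\tau(\mathbf v)\ \geq\ \ell(F(\bX))-2e(T)\ >\ \eta .
\]
Since $\tau'$ is within $\eta/2$ of $\tau$, the vector $\tau'(\mathbf v)$ is not constant. We may thus define
\[
\psi_{\bX}(u_1,\ldots,u_k)=\nu(\tau'(\mathbf v))\in S,
\]
and this is jointly continuous in $\bX,u_1,\ldots,u_k$.

\step{3} \textit{The contradiction.} The maps $\psi_{\bX}$ are all homotopic, because $K$ is path connected. For $\bX\in K\cap\Delta_i$ the map $\psi_{\bX}$ does not depend on $u_i$. By Lemma 2.2, $u\mapsto\psi_{\bX}(u,\ldots,u)$ is null-homotopic for every $\bX\in K$. It is also equivariant, which contradicts (D).

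\medskip

(ii) We first attach to each $\bX\in U_0$ an index $i(\bX)$ with $\ell(X_{i(\bX)})>0$. By Lemma 3.1, each component of $U_w$ misses some face, and we use the index of one such face throughout that component. For $\bX\in U_0\setminus U_w$ we take the least index of a nondegenerate argument. One exists because $F(\bX)$ is not degenerate.

On the compact set $P=\{(\bX,y):\bX\in\I^k,\ y\in X_1\times\cdots\times X_k\}$ define
\[
\sigma(\bX,y)=\frac{y_i-X_i^-}{\ell(X_i)}-\frac12\qquad\text{if }\bX\in U_0\text{ and }i=i(\bX),
\]
and $\sigma(\bX,y)=0$ if $\bX\notin U_0$. Thus $|\sigma|\leq1/2$. Let $c(\bX)$ be the midpoint of $F(\bX)$, and put
\begin{align*}
\varphi_s(\bX,y)&=c(\bX)+\max\bigl(\ell(F(\bX))-s,\,0\bigr)\,\sigma(\bX,y),\\
T_s(\bA)(x)&=\varphi_s(\mu_{\bA}(x),\bA(x)).
\end{align*}
We have $\varphi_s(\bX,y)\in F(\bX)$, so $T_s$ is an operation, and it is clearly invariant.

On a class, $\mu_{\bA}$ has a constant value $\bX$. If $\bX\in U_0$, then $\sigma(\bX,\bA(x))$ has infimum $-1/2$ and supremum $1/2$ over the class. Hence, whether or not $\bX\in U_0$, the value of $\mu_{T_s(\bA)}$ there is the interval with midpoint $c(\bX)$ and length $\max(\ell(F(\bX))-s,0)$. This gives $e(T_s)\leq s/2$.

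The function $\varphi_w$ is continuous at the points with $\bX\in U_w$, where $i(\bX)$ is locally constant. It is continuous at the other points too, since there the continuous factor multiplying the bounded function $\sigma$ vanishes. So $\varphi_w$ is uniformly continuous on $P$. The maps $\bA\mapsto(\mu_{\bA}(x),\bA(x))$ are all $1$-Lipschitz, and therefore $T_w$ is continuous. Finally $|\varphi_s-\varphi_w|\leq(w-s)/2$, whence $j(T_s)\leq w-s$. By (i), both bounds are equalities. \eop

\head{Corollary 3.1.} On a nontrivial approximation space, a connective $F$ has a continuous invariant realization if and only if $w(F)=0$. For the meet, and for every other connective of Example 3.1, each invariant realization has jump $1$, and each continuous invariant operation has error at least $1/2$.

\head{Remark.} No operation has jump greater than $1$, and the constant operation $1/2$ has error at most $1/2$ for every connective. So both bounds for the meet are as large as they could be. Example 3.1 shows that they cannot be avoided by choosing another monotone extension of the three-valued minimum.

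\sect{\S4. Rough sets and {\L}ukasiewicz terms}

For $n\geq1$ let $V_n=\{0,1/n,\ldots,1\}$. A term $t$ \textbf{realizes $F$ on $V_n$} if $\mu_{t(\bA)}=F(\mu_{\bA})$ whenever all the $A_i$ take their values in $V_n$. Formula $(*)$ realizes the meet on $V_1$.

\head{Theorem 4.1.} Let $n\geq1$.

(i) With $D=LB\ominus LA$, the term
\[
t_n=MA\wedge MB\wedge\bigl(B\oplus(n-1)D\bigr)\wedge\bigl(A\vee\neg(nD)\bigr)
\]
realizes the meet on $V_n$ in every approximation space. Each variable occurs $2n+1$ times in it.

(ii) If a term realizes the meet on $V_n$ in some nontrivial approximation space, then one of its variables has at least $n$ positive and at least $n$ negative occurrences.

\head{Proof.} (i) On a class where $LB\leq LA$ we have $D=0$, so $t_n=MA\wedge B$. Its infimum is $LB$ and its supremum is $MA\wedge MB$. On a class where $LA<LB$ we have $D\geq1/n$ and $B\geq1/n$. Hence $B\oplus(n-1)D=1$ and $\neg(nD)=0$, so $t_n=MB\wedge A$. Its infimum is $LA$ and its supremum is $MA\wedge MB$.

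(ii) Let $t$ be such a term. Divide a class into two nonempty parts. Consider arguments which are constant on each part and equal to $1$ outside the class, and write them as pairs of values. By induction, the value of any term is constant on each part, and $L$ and $M$ act on pairs as the minimum and the maximum of the two coordinates. Thus $t$ induces a map from two pairs to one pair which commutes with the exchange of the coordinates.

Start from $A=B=(0,1)$. Move $B$ along
\[
(0,1),\ (1/n,1),\ \ldots,\ (1,1),\ (1,1-1/n),\ \ldots,\ (1,0),
\]
and then move $A$ in the same way. At every stage $(\mu_A,\mu_B)\in\Gamma$, so the meet is $[0,1]$ and $t(A,B)$ is either $(0,1)$ or $(1,0)$. The last stage arises from the first by exchanging the coordinates, so the value of $t$ changes at some step.

That step alters one argument by $1/n$ in one coordinate. Read it in the direction in which the argument increases. One coordinate of $t$ then rises by $1$ and the other falls by $1$. If this argument has $p$ positive and $q$ negative occurrences, Lemma 2.1 gives $p/n\geq1$ and $q/n\geq1$. \eop

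\head{Remark.} Each variable occurs twice in $(*)$, so Monteiro's formula minimizes the number of occurrences of the most frequent variable. For $n\geq2$ that minimum is $2n$ or $2n+1$; we do not know which.

\medskip

Call a connective $F$ \textbf{definable} if $F^-$ and $F^+$ are given by terms without $L$ and $M$ in the $2k$ endpoints of the arguments. For these connectives no growth between bounded and linear can occur.

\head{Theorem 4.2.} Let $(Ob,R)$ be nontrivial and let $F$ be a definable connective.

(i) If $w(F)=0$, a single term realizes $F$ on all fuzzy sets.

(ii) If $w(F)>0$, no term does. The least total number $\lambda_n$ of occurrences of variables in a term realizing $F$ on $V_n$ satisfies
\[
w(F)\,n-c_1\ \leq\ \lambda_n\ \leq\ c_2\,n,
\]
where $c_1$ and $c_2$ depend only on $F$.

\head{Proof.} (i) Take $i(\bX)$ as in the proof of Theorem 3.1(ii). It is now constant on each component of $U_0$. By (Mc), $\I^k$ is a finite union of convex polytopes $\Sigma$ on each of which $F^-$ and $F^+$ are affine with integer coefficients.

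If $\Sigma\cap U_0$ is nonempty, it is convex, so $i(\bX)$ has a single value $i$ on it. At each vertex $\bX$ of $\Sigma$, either $\ell(F(\bX))=0$ or $\ell(X_i)>0$. Hence there is a positive integer $N$, the same for all these $\Sigma$, such that
\[
\ell(F(\bX))\leq N\,\ell(X_i)
\]
at the vertices of $\Sigma$. Both sides are affine, so the inequality holds throughout $\Sigma$.

Define on $\I^k\times[0,1]^k$
\[
\varphi(\bX,y)=\min\bigl(F^+(\bX),\ F^-(\bX)+N\max(y_i-X_i^-,0)\bigr),
\]
where $i=i(\bX)$ if $\bX\in U_0$. If $\bX\notin U_0$, the value is $F^-(\bX)=F^+(\bX)$ whichever $i$ is used. So a single index serves on each of the closed sets $\Sigma\times[0,1]^k$, and $\varphi$ is continuous and piecewise affine with integer coefficients. Extend it to $[0,1]^{3k}$ by replacing each $X_h^+$ by $\max(X_h^-,X_h^+)$. By (Mc), it is given by a term.

Substitute $LA_h$, $MA_h$, $A_h$ for $X_h^-$, $X_h^+$, $y_h$. On a class where $\mu_{\bA}=\bX$, the resulting term has infimum $F^-(\bX)$. Its supremum is $\min(F^+(\bX),F^-(\bX)+N\ell(X_i))=F^+(\bX)$.

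(ii) Terms define continuous invariant operations, so the first claim follows from Corollary 3.1. Let $c_1$ be a Lipschitz constant of $F$, and let a term $t$ with $N$ occurrences of variables realize $F$ on $V_n$. Every tuple of fuzzy sets is within $1/(2n)$ of a tuple with values in $V_n$. By Lemma 2.1, the error of $t$ on all fuzzy sets is therefore at most $(N+c_1)/(2n)$. Theorem 3.1 gives $w(F)\leq(N+c_1)/n$, which is the lower bound.

For the upper bound, let the $A_i$ take values in $V_n$ and put
\[
E_i=n(A_i\ominus LA_i),\qquad E=\bigvee_{i\leq k}\Bigl(E_i\wedge\bigwedge_{h<i}\neg ME_h\Bigr).
\]
On a given class, $E_i=0$ if $A_i$ is constant, and otherwise the set of values of $E_i$ is exactly $\{0,1\}$. If some $A_i$ is not constant there, $E$ coincides with $E_i$ for the first such $i$. If all are constant, $F(\mu_{\bA})$ is degenerate. In either case the term $F^-(\mu_{\bA})\vee(F^+(\mu_{\bA})\wedge E)$ has the required infimum and supremum. It has $O(n)$ occurrences of variables. \eop

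One may also change the logic. Let $*$ be a continuous t-norm, with residuum $a\to b=\max\{z:a*z\leq b\}$. A \textbf{$*$-term} is built from variables and $0,1$ by means of $\wedge$, $\vee$, $*$, $\to$, $L$ and $M$.

We recall the Mostert--Shields decomposition [11, \S2.1]. One has $a*b=a$ whenever $a\leq z\leq b$ for some idempotent $z$. If $*$ is not the minimum, there are idempotents $\alpha<\beta$ such that $*$ on $[\alpha,\beta]$ is order isomorphic to $\odot$ or to the product on $[0,1]$.

\head{Theorem 4.3.} Let $(Ob,R)$ be nontrivial and let $*$ be a continuous t-norm. Some $*$-term defines a rough intersection if and only if $*$ is the minimum.

\head{Proof.} Let $*$ be the minimum, so that $a\to b$ is $1$ for $a\leq b$ and $b$ otherwise. With $E=LB\to LA$, take
\[
MA\wedge MB\wedge\bigl((B\wedge E)\vee(A\wedge(E\to LB))\bigr).
\]
Where $LB\leq LA$, the last factor is $B\vee(A\wedge LB)=B$. Elsewhere it is $(B\wedge LA)\vee A=A$. We conclude as in Theorem 4.1(i).

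If $*$ is not the minimum, take $\alpha,\beta$ as above. Put $H=[\alpha,\beta)\cup\{1\}$ in the {\L}ukasiewicz case and $H=(\alpha,\beta)\cup\{1\}$ in the product case. Then $(H,\wedge,\vee,*,\to)$ is isomorphic to $[0,1]$ with the {\L}ukasiewicz operations, or to $(0,1]$ with the product operations. Give $H$ the topology carried over by this isomorphism; all four operations are then continuous. If $0\notin H$, add $0$ as an isolated point. The operations remain continuous, since in that case, for $a\in H$,
\[
a\wedge0=a*0=a\to0=0,\qquad a\vee0=a,\qquad 0\to a=1.
\]

As in Theorem 4.1(ii), a $*$-term acts on pairs of elements of $H\cup\{0\}$ and commutes with the exchange of coordinates. Now it also acts continuously. Fix $h\in H\setminus\{1\}$ and start from $A=B=(h,1)$. Move first $B$ and then $A$ continuously and one coordinate at a time, within $\{a\in H:a\geq h\}$, from $(h,1)$ through $(1,1)$ to $(1,h)$. A rough intersection takes only the values $(h,1)$ and $(1,h)$ along this path, so by continuity it is constant. But its first and last values differ by the exchange of coordinates, a contradiction. \eop

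\sect{\S5. Rough sets and idempotent operations}

In this section errors refer to the meet. If no condition is imposed, continuous rough intersections exist: choose one object in each class, give it the value $LA\wedge LB$, and give the others the value $MA\wedge MB$. This operation forgets everything about $A$ and $B$ except their approximations.

Call a binary operation \textbf{idempotent} if $T(A,A)=A$ for all $A$, and \textbf{unital} if $T(A,1)=A$ for all $A$. On ordinary sets $(*)$ obeys both laws. On a finite nontrivial space, either law brings back the whole obstruction, with no assumption of invariance.

\head{Theorem 5.1.} Let $(Ob,R)$ be an approximation space.

(i) If some class is finite and has at least two elements, then every binary operation $T$ which is idempotent or unital satisfies $2e(T)+j(T)\geq1$.

(ii) If every class is a singleton or infinite, there is a Lipschitz rough intersection which is commutative, idempotent and unital.

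\medskip

Part (ii) was suggested by the Lipschitz contractibility of infinite-dimensional spheres [1]. We give a direct formula.

\head{Proof.} (i) Suppose that $\eta>j(T)$ and $2e(T)+\eta<1$. Let $C$ be a finite class with $p\geq2$ elements, where $p$ need not be prime. Repeat the construction in the proof of Theorem 3.1(i), with the singletons of $C$ as blocks, with $K=\Gamma$, and with no group action. Invariance is not needed to define $\tau$ in this case. Lemma 2.2 again shows that $u\mapsto\psi_{\bX}(u,u)$ is null-homotopic for every $\bX\in\Gamma$.

Take $\bX=([0,1],[0,1])$ if $T$ is idempotent, and $\bX=([0,1],[1,1])$ if $T$ is unital. For $u_1=u_2=u$ we then have $\tau(\mathbf v)=u$, so $\tau'(\mathbf v)$ is within $\eta/2<1/2$ of $u$. Every vector on the segment from $u$ to $\tau'(\mathbf v)$ therefore has one coordinate below $1/2$ and another above $1/2$. Applying $\nu$ to these segments gives a homotopy from the identity of $S$ to $u\mapsto\psi_{\bX}(u,u)$. This is impossible, since a finite-dimensional sphere is not contractible.

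(ii) On singleton classes put $T(A,B)=A\wedge B$. In each infinite class $C$ fix distinct objects $x_0,x_1,\ldots$. Working on $C$, put
\[
G=A\wedge B,\qquad a=\inf G=LA\wedge LB,\qquad b=MA\wedge MB,
\]
\[
\delta=b-\sup G\geq0,\qquad m=\inf_h G(x_h).
\]
Thus $G$ has the right infimum, and its supremum falls short by $\delta$. Define $Q:C\to[0,\delta]$ by
\[
Q(x_0)=\delta,\qquad Q(x_{h+1})=\min\bigl(\delta,\ 2(G(x_h)-m)\bigr),
\]
and $Q=0$ elsewhere. With ordinary real arithmetic, let
\[
W=G-Q-\inf(G-Q),\qquad T(A,B)=\min\bigl(b,\ a+W+\min(2\delta,4W)\bigr).
\]

\step{1} $\sup W\geq\delta/2$.

We may assume $\delta>0$. Let $h$ be the first index with $G(x_h)<m+\delta/2$. Then $Q(x_h)=\delta$, so $\inf(G-Q)<m-\delta/2$. On the other hand $(G-Q)(x_{l+1})\geq m-2(G(x_l)-m)$ for every $l$, so $\sup(G-Q)\geq m$.

\step{2} $T$ is a rough intersection.

Since $\inf W=0$, the infimum of $T(A,B)$ is $a$. From $0\leq Q\leq\delta$ we get $\sup W\geq\sup G-\delta-a=b-a-2\delta$. By $(1)$, the supremum of $a+W+\min(2\delta,4W)$ is $a+\sup W+2\delta\geq b$. So the supremum of $T(A,B)$ is $b$.

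\step{3} $T$ is commutative, idempotent and unital.

The definition is symmetric in $A$ and $B$. If $B=A$ or $B=1$, then $\delta=0$, $Q=0$ and $T(A,B)=G=A$.

\step{4} $T$ is Lipschitz.

As functions of $(A,B)$, the quantities $G,a,b,m$ are $1$-Lipschitz. It follows in turn that $\delta$, $Q$, $W$ and $T$ are Lipschitz with constants $2$, $4$, $10$ and $51$, whatever the class. \eop

\sect{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{2.4em}\setlength{\labelwidth}{2em}\setlength{\itemsep}{0pt}}
\item[{[1]}] Benyamini Y., Sternfeld Y., \textit{Spheres in infinite-dimensional normed spaces are Lipschitz contractible}, Proceedings of the American Mathematical Society \textbf{88} (1983), 439--445.
\item[{[2]}] Chichilnisky G., \textit{Social choice and the topology of spaces of preferences}, Advances in Mathematics \textbf{37} (1980), 165--176.
\item[{[3]}] Ciucci D., Dubois D., \textit{Three-valued logics, uncertainty management and rough sets}, Transactions on Rough Sets XVII, Springer, 2014, 1--32.
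\item[{[4]}] Deschrijver G., Cornelis C., \textit{Representability in interval-valued fuzzy set theory}, International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems \textbf{15} (2007), 345--361.
\item[{[5]}] Dold A., \textit{Simple proofs of some Borsuk--Ulam results}, Contemporary Mathematics \textbf{19} (1983), 65--69.
\item[{[6]}] Dubins L., Schwarz G., \textit{Equidiscontinuity of Borsuk--Ulam functions}, Pacific Journal of Mathematics \textbf{95} (1981), 51--59.
\item[{[7]}] Dubois D., Prade H., \textit{Rough fuzzy sets and fuzzy rough sets}, International Journal of General Systems \textbf{17} (1990), 191--209.
\item[{[8]}] Eckmann B., \textit{R\"aume mit Mittelbildungen}, Commentarii Mathematici Helvetici \textbf{28} (1954), 329--340.
\item[{[9]}] G\'eg\'eny D., Kov\'acs L., Radeleczki S., \textit{Notes on the lattice of fuzzy rough sets with crisp reference sets}, arXiv:2002.11929 (2020).
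\item[{[10]}] G\'eg\'eny D., Radeleczki S., \textit{On the lattice of fuzzy rough sets}, arXiv:2309.04280 (2023).
\item[{[11]}] H\'ajek P., \textit{Metamathematics of Fuzzy Logic}, Kluwer, Dordrecht, 1998.
\item[{[12]}] Iturrioz L., \textit{Rough sets and three-valued structures}, in Logic at Work (ed.\ E. Or{\l}owska), Physica-Verlag, Heidelberg, 1999, 596--603; arXiv:1905.09926.
\item[{[13]}] McNaughton R., \textit{A theorem about infinite-valued sentential logic}, Journal of Symbolic Logic \textbf{16} (1951), 1--13.
\item[{[14]}] Monteiro A., \textit{Construction des alg\`ebres de {\L}ukasiewicz trivalentes dans les alg\`ebres de Boole monadiques I}, Mathematica Japonicae \textbf{12} (1967), 1--23.
\item[{[15]}] Monteiro L., Gonz\'alez Coppola L., \textit{Sur une construction des alg\`ebres de {\L}ukasiewicz trivalentes}, Portugaliae Mathematica \textbf{23} (1964), 157--167.
\item[{[16]}] Mundici D., \textit{Satisfiability in many-valued sentential logic is NP-complete}, Theoretical Computer Science \textbf{52} (1987), 145--153.
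\item[{[17]}] Pawlak Z., \textit{Rough Sets: Theoretical Aspects of Reasoning about Data}, Kluwer, Dordrecht, 1991.
\end{list}
}

\end{document}
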